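# On the Statistical Consistency of the Shortest Derivation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A long string can be cut into the fewest pieces that all occur in a reference text. By a theorem of Ziv and Merhav, the number of pieces, multiplied by the logarithm of the size of the text, is a consistent estimate of the string's negative log-probability. For strings, the simplest analysis therefore measures likelihood.

Data-Oriented Parsing (DOP) applies the same operation to parse trees, under the name of the *shortest derivation*. We ask whether it still measures likelihood.

First, we reduce the length of the shortest derivation to a partition problem that does not involve the treebank. We then show that, on long sentences from any branching tree-substitution grammar, the resulting estimate is too large by a factor $\gamma$ with $1.038<\gamma<1.283$. This factor is *universal*: it depends neither on the grammar nor on its probabilities. Finally, we give a grammar on which it makes the shortest derivation select the wrong parse with probability tending to one.

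## 1 Introduction

Scha (1990) proposed two principles for analyzing a sentence by analogy with a treebank: use few fragments, and use frequent fragments. Prescher, Scha, Sima'an and Zollmann (2004) observe that the DOP literature has mostly expected the first principle to follow from a correct treatment of the second. They also motivate their backoff estimator by its affinity with the shortest derivation. Their statistical analysis, however, concerns only probability assignments. This leaves a question about the other principle: *what does the length of the shortest derivation estimate, and is it consistent?*

**Background.** Bod (2000) showed that parsing with the shortest derivation is empirically competitive. Zollmann and Sima'an (2005) used shortest derivations to construct a consistent DOP estimator. Their result does not describe derivation lengths. Indeed, every fixed tree of positive probability eventually has a derivation of length one, so lengths are informative only for trees that are large relative to the treebank's memory.

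The closest earlier results concern strings. Ziv and Merhav (1993) proved that if one Markov string of length $N$ is cut greedily into $\ell$ substrings of an independent one, then $(\ell\log N)/N$ converges to the cross-entropy rate. Barnfield, Grondin, Pozzoli and Raquépas (2023, 2024) extended this to wider classes of sources, including hidden Markov sources. We know of no corresponding result for trees.

**Preview.** Let $\ell_n(X)$ be the length of the shortest derivation of a tree $X$ from a treebank of $n$ trees with distribution $q$. Our main result, Theorem 9, states that for a random parse tree with many more than $\log n$ words,
$$\frac{\ell_n(X)\,\log n}{-\log q(X)}\ \longrightarrow\ \gamma\qquad\text{in probability,}$$
with the same constant $\gamma>1$ for all branching sources. Roughly, a usable fragment holds at most $\log n$ units of information. A string can be cut so that almost every piece is nearly full, but a typical tree cannot. Sections 2–4 prove the limit, Section 5 bounds $\gamma$, and Section 6 draws the consequence for parsing.

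## 2 Sources and Shortest Derivations

All context-free grammars below are finite and have no useless nonterminals, empty right-hand sides or cycles of unary rules. A grammar is *branching* if its recursive nonterminals are all reachable from one another, and one of them derives a string with two occurrences of recursive nonterminals. Preterminals and a fresh start symbol are allowed.

A *node* of a tree is an occurrence of a rule, labeled by its left-hand side. A *fragment* $t$ is a connected set of nodes. It has $|t|$ nodes and $d(t)$ substitution sites. A *subtree* consists of a node and all its descendants. The *length* $\|x\|$ of a tree is its number of terminals, which is within constant factors of $|x|$. Logarithms are natural, and $c,C$ denote positive constants that may change from line to line.

A *source* over a grammar $G$ is a stochastic tree-substitution grammar such that:

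- its elementary trees are finitely many fragments over $G$, including all rules of $G$;
- all elementary trees have positive probability;
- the expected size of a generated tree is finite.

This covers probabilistic context-free grammars and the DOP model of any fixed treebank, provided that their weights are positive and their expected size is finite.

The treebank consists of $n$ independent trees from a source $q$. A fragment is *attested* if it occurs in the treebank. We write $\ell_n(x)$ for the least number of parts in a partition of $x$ into attested fragments, with $\ell_n(x)=\infty$ if there is no such partition.

For a fragment $t$, let $q(t)$ be the sum, over all partitions of $t$ into elementary trees, of the product of their probabilities. On parse trees this is the usual tree probability. The *information* of $t$ is $I(t)=-\log q(t)$.

**Theorem 1** *Every source has the following properties.*

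*(a) If cutting an edge of $t$ gives $t_1$ and $t_2$, then $|I(t)-I(t_1)-I(t_2)|\le C$.*

*(b) The size of a generated tree has an exponential tail, and $\max(0,\,c|t|-C)\le I(t)\le C|t|$.*

*(c) The probability that $t$ occurs in a generated tree lies between $c\,q(t)$ and $C^{d(t)+1}q(t)$.*

**Proof:** (a) The derivations that cut the edge contribute exactly $q(t_1)q(t_2)$. In any other derivation, break the elementary tree containing the edge into its rules. This changes the probability by a bounded factor, and each resulting derivation has boundedly many preimages.

(b) A finite-type branching process with bounded offspring and finite expected total size is subcritical, so its total size has an exponential tail. Now $q(t)$ is at most the probability that a tree generated from the root label of $t$ begins with $t$. This gives the lower bound on $I(t)$. The derivation by single rules gives the upper bound.

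(c) With probability at least $c$, a derivation opens a site with the root label of $t$. The tree generated there begins with $t$ with probability at least $q(t)$.

For the upper bound, an occurrence of $t$ splits a tree into an outer part $K$, the fragment $t$, and subtrees $y_1,\dots,y_{d(t)}$. By (a), the tree has probability at most $C^{d(t)+1}q(K)q(t)\prod_i q(y_i)$, where an empty $K$ has $q(K)=1$. The sum over each $y_i$ is 1. The sum over $K$ is at most the expected tree size, because $q(K)q(y)\le q(K\circ y)$. **q.e.d.**

## 3 An Excursion into Tree Partitions

This section does not involve the treebank. It studies how many pieces are needed when each piece has limited capacity.

### Partition Numbers

A *cost* $J$ is a nonnegative function on fragments that, for some constant $D$, is at most $D$ on single nodes and additive up to an error $D$ when an edge is cut. Information is a cost. Let $\kappa_J(x,L)$ be the least number of parts in a partition of $x$ into fragments of cost at most $L$.

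**Theorem 2** *Suppose that no node of $x$ has more than $\beta\ge1$ children, and let $L>(2\beta+1)D$. Then*
$$\frac{J(x)}{L+D}\ \le\ \kappa_J(x,L)\ \le\ 1+\frac{\beta J(x)}{L-(2\beta+1)D}.$$
*If $J$ is exactly additive and $x$ is partitioned into fragments $x_0,\dots,x_r$, then*
$$\sum_i\kappa_J(x_i,L)-r\ \le\ \kappa_J(x,L)\ \le\ \sum_i\kappa_J(x_i,L).$$

**Proof:** The first lower bound follows by adding the costs of the parts. For the upper bound, work from the leaves upward. While the part at the current node costs more than $L$, detach its most costly child part. Each detached part costs at least $(L-(\beta+1)D)/\beta$, and each cut changes the total cost by at most $D$.

For the second statement, either add the $r$ given cuts to an optimal partition of $x$, or unite optimal partitions of the $x_i$. **q.e.d.**

In particular, a fragment with $O(L)$ nodes can be cut into $O(1)$ pieces of cost at most $L/2$.

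### Random Trees of a Given Length

For the rest of this section, fix a branching grammar with a positive *mass* on each rule. The mass of a fragment is the product of the masses of its rules. Let $X_s$ be drawn in proportion to mass from the trees of length $s$ with a given root label. Only lengths that occur are considered.

Fix also an additive cost $w$, given by a nonnegative number for each rule, such that $w(x)\ge c\|x\|$ for all trees. Write $\kappa=\kappa_w$.

We use the Drmota–Lalley–Woods theorem in the following form (Flajolet and Sedgewick 2009, Section VII.6; see Banderier and Drmota 2015 for the periodic case). There is a $\rho>0$ such that, after each terminal is given an extra mass factor $\rho$, the total mass $z_B(s)$ of trees with root label $B$ and length $s$ satisfies
$$c\,s^{-3/2}\le z_B(s)\le C\,s^{-3/2}\qquad\text{whenever } z_B(s)\ne0. \tag{1}$$
The theorem gives (1) for the recursive nonterminals, with a common period. The generating functions of the other nonterminals are polynomials with nonnegative coefficients in these and in the length variable, so they inherit (1). The rescaling does not change the law of $X_s$, and we assume it has been made.

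A *context* is a fragment with exactly one site, or a bare site. Filling the site with a fixed tree produces a tree with a distinguished node. Hence
$$\text{the contexts with } i \text{ terminals have total mass } O\big((i+1)^{-1/2}\big). \tag{2}$$
Call a context *shallow* if its site is a child of its root. For shallow contexts the bound improves to $O((i+1)^{-3/2})$, since the upper bound in (1) is preserved by convolution.

### Blocks

Let $2\le 2g\le h<m$. A node of $X_m$ is *high* if its subtree has length greater than $h$, and *low* otherwise. The *blocks* are the maximal low subtrees of length at least $g$. Removing them leaves a fragment $R$.

**Theorem 3** *The expected number of high nodes of $X_m$ is at most $Cm/\sqrt h$, and $E|R|\le Cm\sqrt{g/h}$.*

**Proof:** By (1) and (2), the expected number of high nodes is at most
$$Cm^{3/2}\sum_{h<i\le m}(m-i+1)^{-1/2}\,i^{-3/2}\ \le\ Cm/\sqrt h,$$
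as one sees by splitting the sum at $m/2$.

Now count the subtrees of length $s<g$ with a high parent. The same sum applies, with $i^{-3/2}$ replaced by $s^{-3/2}(i-s)^{-3/2}\le Cs^{-3/2}i^{-3/2}$. Each such subtree has $O(s)$ nodes. Summing over $s<g$ gives the second bound. **q.e.d.**

Take $g=ML$ and $h=M^3L$, where $M\ge2$ is an integer and $L$ is large. There are at most $m/(ML)$ blocks $X^{(i)}$. Theorems 2 and 3 therefore give
$$E\Big|L\kappa(X_m,L)-\sum_i L\kappa(X^{(i)},L)\Big|+E\Big|w(X_m)-\sum_i w(X^{(i)})\Big|\ \le\ \frac{Cm}{M}. \tag{3}$$
Given $R$ and the lengths of the blocks, the blocks are independent trees of the form $X_s$.

### Sampling a Tree

Let $Y_j$ be a uniformly random ordered binary tree with $j$ leaves. Give cost 1 to its leaves and cost 0 to its other nodes. This is itself an instance of our setting, for a grammar with one nonterminal, one binary rule and one lexical rule.

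The next theorem compares every grammar with this one. The idea that sampled nodes span a uniform binary tree comes from the theory of the continuum random tree (Aldous 1993; see Miermont 2008 for several types). We give a direct proof of the form we need.

**Theorem 4** *Fix $K\ge1$ and $0<\eta<1/2$. For every sufficiently large $j$, and then all sufficiently large $s$, one can couple $X_s$ with $Y_j$ so that $Y_j$ is independent of $w(X_s)$ and, with probability at least $1-\eta$,*
$$\kappa\big(Y_j,(1+\eta)j/a\big)\ \le\ \kappa\big(X_s,w(X_s)/a\big)\ \le\ \kappa\big(Y_j,(1-\eta)j/a\big)\quad\text{for all } a\in[1,K].$$

**Proof:** Put marks $1,\dots,j$, with $j\ge2$, on nodes of $X_s$ chosen independently in proportion to their cost. Call the marked nodes and their pairwise lowest common ancestors *special*. There are at most $2j-1$ special nodes. If there are exactly $2j-1$, they form a rooted binary tree $\tau$ with leaves labeled $1,\dots,j$, which we call the *shape*. The *path* of a special node runs upward from that node and stops just below the next special node, or at the root if there is none.

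*Step 1: bad markings are rare.* Fix a recursive nonterminal $A$. Call a marked tree *bad* if it has fewer than $2j-1$ special nodes, or if some path contains no label $A$.

Let $P$ be the matrix of total masses of shallow contexts, indexed by root label and site label. Its entries are finite. By (2), if each terminal is discounted by any factor less than 1, the sum of the powers of this matrix converges. So $P$ has spectral radius at most 1. Its only nonzero irreducible diagonal block is that of the recursive nonterminals. By the Perron–Frobenius theorem, deleting the row and column of $A$ leaves spectral radius less than 1. Thus the contexts whose root-to-site path avoids $A$ have finite total mass.

A marked tree consists of one context for each path, the rules at the special nodes, and unmarked subtrees attached to those rules. For fixed $j$ there are finitely many arrangements of these constituents. In a bad arrangement, at most $2j-2$ contexts require the bound (2). All the other constituents have masses that are summable over their lengths.

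The convolution of at most $2j-2$ sequences obeying (2) is $O((s+1)^{j-2})$. This bound is nondecreasing in $s$, so it survives convolution with summable sequences. Each marking has probability $O(s^{-j})$. By (1), the probability of a bad marked tree is therefore
$$O(s^{j-2}\,s^{-j}\,s^{3/2})=O(s^{-1/2}).$$

*Step 2: all shapes are equally likely in the limit.* Suppose that $\tau'$ arises from $\tau$ by exchanging two disjoint subtrees. Consider a marked tree of shape $\tau$ in which the paths of the two corresponding special nodes both contain $A$. Exchange the subtrees at the lowest $A$-nodes of these paths, together with their marks.

This is a bijection onto the analogous set of marked trees for $\tau'$. It preserves probability and total cost. Such exchanges connect all shapes, since they can turn any shape into a comb and then permute its leaves. By Step 1, the pair $(w(X_s),\tau)$ is within $o(1)$ in total variation of a pair in which $\tau$ is uniform and independent of $w(X_s)$. Up to labels and order, a uniform shape has the law of $Y_j$.

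*Step 3: partitions transfer.* By Theorem 2, for large $j$ and $s$ all three partition numbers in the statement are at most $r=CK$. Put $\delta=\eta/(rK)$.

Subtrees are intervals in depth-first order. By the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), with probability at least $1-Ce^{-j\delta^2/2}$ every subtree's share of the marks is within $\delta$ of its share of the cost. In a partition with at most $r$ parts, each part is a subtree minus at most $r-1$ disjoint subtrees. Its two shares then differ by at most $r\delta\le\eta/a$.

Given a partition of $X_s$, cut an edge of $\tau$ whenever the corresponding route in $X_s$ contains a cut. This gives the left inequality. Given a partition of $\tau$, cut $X_s$ immediately above the corresponding special nodes. This gives the right inequality. **q.e.d.**

### The Constant

Put $F(j,k)=\dfrac kj\,E\,\kappa(Y_j,k)$.

**Theorem 5** *There is a constant $\gamma$ such that $F(j,k)\to\gamma$ whenever $k\to\infty$ and $j/k\to\infty$.*

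**Proof:** For $a\ge1$, let $\Gamma^-(a)$ and $\Gamma^+(a)$ be the lower and upper limits of $E\kappa(Y_s,s/a)$ as $s\to\infty$. Both are finite and nondecreasing. Theorem 4, applied to $X_s=Y_s$, gives $\Gamma^+(a)\le\Gamma^-(a')$ for all $a'>a$. So for all but countably many $a$, the expectation $E\kappa(Y_s,k)$ has a limit $\Gamma(a)$ as $s\to\infty$ and $s/k\to a$.

We now pass to unbounded ratios, and may assume that $k$ is an integer. Give both rules mass $1/2$. Trees and contexts then have generating functions $1-\sqrt{1-\xi}$ and $(1-\xi)^{-1/2}$. Their coefficients $z(s)$ and $u(i)=4^{-i}\binom{2i}{i}\sim(\pi i)^{-1/2}$ satisfy
$$2s\,z(s)=u(s-1),\qquad(2j-1)z(j)=u(j),\qquad\sum_{s>i}z(s)=u(i).$$

Let $h=M^3k<j$. Let $\alpha(s)$ be the expected fraction of the leaves of $Y_j$ that lie in maximal low subtrees of length $s$. Summing over the length $s'$ of the sibling, and using that $u$ decreases,
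$$\alpha(s)=\frac{s\,z(s)}{j\,z(j)}\sum_{s'=h-s+1}^{j-s}z(s')\,u(j-s-s')\ \ge\ \Big(1-\frac1{2j}\Big)u(s-1)\big(u(h-s)-u(j-h)\big).$$
Both $\alpha(s)$ and $u(s-1)u(h-s)$ sum to 1 over $1\le s\le h$. Their total variation distance is therefore $O(\sqrt{h/(j-h)})$, which tends to zero for fixed $M$. By (3),
$$F(j,k)=\sum_{s=Mk}^{M^3k}u(s-1)\,u(h-s)\,F(s,k)+O(1/M)+o(1).$$
By dominated convergence, the sum tends to
$$\int_M^{M^3}\frac{\Gamma(a)}{a}\,\frac{da}{\pi\sqrt{a(M^3-a)}}.$$
The upper and lower limits of $F(j,k)$ thus differ by $O(1/M)$, for every $M$. **q.e.d.**

**Theorem 6** *For every branching grammar, with masses and additive cost as above,*
$$E\,\big|L\kappa(X_m,L)-\gamma\,w(X_m)\big|=o(m)\qquad\text{as } L\to\infty \text{ and } m/L\to\infty.$$

**Proof:** Fix a large $M$ and consider a block $X_s$, so that $ML\le s\le M^3L$. The ratio $a=w(X_s)/L$ lies in $[cM,CM^3]$. Apply Theorem 4 with $\eta=M^{-3}$, and with $j$ so large that $j/a\ge2M$. Given $a$, the two outer partition numbers in that theorem have expectations
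$$\frac{a}{1\pm\eta}\,F\big(j,(1\pm\eta)j/a\big).$$
All three partition numbers are $O(M^3)$, so the event on which the comparison fails contributes $O(1)$. By Theorem 5, for large $L$,
$$\big|E[L\kappa(X_s,L)-\gamma w(X_s)]\big|\le\varepsilon_M\,s,$$
where $\varepsilon_M\to0$ as $M\to\infty$.

Condition on $R$ and on the block lengths $s_i$. The variables $L\kappa(X^{(i)},L)-\gamma w(X^{(i)})$ are independent and bounded in absolute value by $Cs_i$. Their sum has mean at most $\varepsilon_Mm$ in absolute value, and variance at most $CM^3Lm=o(m^2)$. Combine this with (3) and let $M\to\infty$. **q.e.d.**

## 4 Tree Partitions and DOP

From now on $L=\log n$. Following Ziv and Merhav (1993), we compare attested pieces with pieces of probability $n^{-1\pm\varepsilon}$.

Trees present a new obstacle. A string has only one substring of each length at a given position. A tree can have exponentially many fragments of each size at a given node, so very improbable fragments can be attested by chance. What limits their use is that a derivation with $\ell$ fragments has only $\ell-1$ substitution sites in total.

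**Theorem 7** *Let $q$ be any source and $0<\varepsilon<1$. With probability tending to one, uniformly in the parse tree $x$,*
$$(1-\varepsilon)\,\kappa_I\big(x,(1+\varepsilon)L\big)\ \le\ \ell_n(x)\ \le\ \kappa_I\big(x,(1-\varepsilon)L\big).$$

**Proof:** Fragments with $I(t)\le(1-\varepsilon)L$ have $O(L)$ nodes, so there are $n^{O(1)}$ of them. By Theorem 1(c), each is unattested with probability at most $\exp(-cn^\varepsilon)$. With probability tending to one they are all attested, which proves the upper bound.

For the lower bound, use Theorem 1(b) to choose $C_1$ such that, with probability tending to one, no treebank tree has more than $C_1L$ nodes. Call a fragment of $x$ a *candidate* if it has at most $C_1L$ nodes, at most $\sqrt L$ sites, and information greater than $(1+\varepsilon)L$.

A fragment at a given node of $x$ is determined by a depth-first sequence of decisions "expand" or "leave a site". For a candidate, this sequence has length $O(L)$ and at most $\sqrt L$ decisions of the second kind. Hence there are at most $(CL)^{\sqrt L+1}=n^{o(1)}$ candidates per node. By Theorem 1(c), each is attested with probability at most $C^{\sqrt L+1}n^{-\varepsilon}$. By Markov's inequality, with probability tending to one at most $|x|n^{-\varepsilon/2}$ candidates are attested.

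On these events, take a shortest derivation. It has $\ell\ge|x|/(C_1L)$ parts, of which at most $\ell/\sqrt L$ have more than $\sqrt L$ sites. So the number of parts with information greater than $(1+\varepsilon)L$ is at most
$$\ell/\sqrt L+|x|\,n^{-\varepsilon/2}=o(\ell).$$
Cut each of them into $O(1)$ pieces of information at most $L$. This gives $\kappa_I(x,(1+\varepsilon)L)\le(1+o(1))\ell$. **q.e.d.**

Because it is uniform in $x$, Theorem 7 also applies to random trees that are independent of the treebank. So does the following consequence.

**Theorem 8** *Let $x_n$ be parse trees with $|x_n|/\log n\to\infty$, in which no node has more than $\beta$ children. For every $\varepsilon>0$, with probability tending to one,*
$$1-\varepsilon\ \le\ \frac{\ell_n(x_n)\log n}{-\log q(x_n)}\ \le\ \beta+\varepsilon.$$

**Proof:** Apply Theorem 2 to both sides of Theorem 7. **q.e.d.**

For $\beta=1$ the trees are strings of rules, and the ratio tends to 1 as in the Ziv–Merhav theorem. We now determine the ratio for typical branching trees. The test tree may come from a different source than the treebank.

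**Theorem 9** *Let $p$ and $q$ be sources over the same branching grammar. Draw the treebank from $q$. Independently, draw $X$ from $p$ conditioned on length $m$, where $m/\log n\to\infty$. Then, as $n\to\infty$,*
$$\frac{\ell_n(X)\,\log n}{-\log q(X)}\ \longrightarrow\ \gamma\qquad\text{in probability,}$$
*where $\gamma$ is the constant of Theorem 5.*

**Proof:** To use Theorem 6, we represent $p$ by rule masses and approximate $I$ by an additive cost.

*Refining the labels.* In a derivation from $p$, annotate every node that is not the root of its elementary tree with that tree and its position in it (compare Goodman 1996). Give the top rule of each elementary tree the probability of that tree as its mass, and give its other rules mass 1. Then $X$ is the projection of a tree $X_m$ of the annotated grammar.

This grammar is branching. Every cycle passes through an unannotated recursive nonterminal, and the original rules connect all such nonterminals.

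Fix a large integer $H$, and define high and low nodes with threshold $H$. Let $e(t)$ count the high nodes in a fragment $t$ of $X$. By Theorem 3,
$$E\,e(X)\le Cm/\sqrt H. \tag{4}$$
Here and below, $c$ and $C$ do not depend on $H$.

Annotate further: mark each high node as high, and give each low node its maximal low subtree $y$ and its position in $y$. There are finitely many annotations, their correctness can be checked rule by rule, and each tree has exactly one correct annotation. Keep the masses, take the high start symbol, and discard useless symbols. The grammar is still branching, by the same argument, since low symbols lie on no cycle and all ancestors of a high node are high.

*An additive cost.* Give each high node cost 1, and each node of a maximal low subtree $y$ cost $(1+I(y))/|y|$. Call this cost $w$. By Theorem 1(b), all node costs lie in $[c,C]$. Theorem 6 applies to $w$.

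For every fragment $t$ of $X$,
$$|I(t)-w(t)|\ \le\ C\,e(t)+C_H\,(d(t)+1), \tag{5}$$
where $C_H$ may depend on $H$. If the root of $t$ is low, this holds because $t$ has bounded size. Otherwise, cut $t$ into its single high nodes and its intersections with maximal low subtrees. This takes $O(e(t))$ cuts. On single nodes and on complete maximal low subtrees, the two costs differ by at most $C$. At most $d(t)$ of the intersections are incomplete, and each contributes at most $C_H$. Now (5) follows from Theorem 1(a).

*Comparing partitions.* Put $\delta=H^{-1/4}$. Let $(J,J')$ be $(I,w)$ or $(w,I)$. Take an optimal partition of $X$ for the cost $J$ and a capacity $\Lambda\in[L/2,2L]$. It has $O(m/L)$ parts, each with at most $CL$ nodes.

By (5), for large $n$ the parts with $e(t)\le\delta L$ and $d(t)\le\sqrt L$ satisfy $J'(t)\le\Lambda+C\delta L$. There are at most $e(X)/(\delta L)+o(m/L)$ other parts. Each of these can be cut into at most $C$ pieces of $J'$-cost at most $L/2$. Hence
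$$\kappa_{J'}(X,\Lambda+C\delta L)\ \le\ \kappa_J(X,\Lambda)+\frac{C\,e(X)}{\delta L}+o(m/L).$$

Together with Theorem 7 for $\varepsilon=\delta$, this places $L\ell_n(X)$ between the two values $L\kappa_w(X,(1\pm C\delta)L)$, up to an error $C\delta m+Ce(X)/\delta+o(m)$. Apply Theorem 6 to both values, apply (5) with $t=X$, and use (4). Outside an event of vanishing probability, $|L\ell_n(X)-\gamma I(X)|/m$ is then bounded by a variable of mean at most $C\delta+o(1)$. Since $H$ is arbitrary and $I(X)\ge cm-C$, the theorem follows. **q.e.d.**

## 5 The Size of the Constant

Theorem 9 shows inconsistency only if $\gamma\ne1$. We now bound the capacity that an optimal partition leaves unused.

**Theorem 10**
$$1.038\ <\ \frac12+\frac{1+\log2}{\pi}\ \le\ \gamma\ <\ 1.283 .$$

**Proof:** *The optimal partition.* We use the algorithm of Kundu and Misra (1977) on a binary tree with integer capacity $k$. Each node carries a *load*, which is 1 at a leaf. If the children have loads $r,r'$ with $r+r'\le k$, the parent has load $r+r'$. Otherwise the heavier child part is detached, and the parent has load $\min(r,r')$.

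Every admissible partition has at least as many cuts as this one, and in case of equality its root part is at least as heavy. This follows by induction, and the case $r+r'\le k$ is immediate. If $r+r'>k$, one cut beyond the children's minima is unavoidable. If only one is made, some child remains attached and has its minimum number of cuts. The root part then has at least $\min(r,r')$ leaves.

*The unused capacity.* On $[0,1]^2$ define
$$\omega(x,y)=\big(1-\max(x,y)\big)\,\mathbf 1\{x+y>1\}.$$
A cut leaves capacity $k\,\omega(r/k,r'/k)$ unused. Therefore
$$k\,\kappa(Y_j,k)=j+\sum_{\text{binary nodes}}k\,\omega(r/k,r'/k)+O(k).$$

Let $Y$ be the unconditioned tree in which each node is binary or a leaf with probability $1/2$. The subtree at a uniform node of $Y_j$ equals a given tree $y$ of length $s$ with probability $P(Y=y)\,u(j-s)/u(j)$. Its law thus converges in total variation to that of $Y$, an instance of the fringe convergence of Aldous (1991). Since $Y_j$ has $2j-1$ nodes,
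$$\gamma=1+\lim_{k\to\infty}k\,E\,\omega(Q/k,Q'/k), \tag{6}$$
where $Q,Q'$ are independent copies of the root load of $Y$.

If $Y$ has $s\le k$ leaves, then $Q=s$. This event has probability $z(s)\sim s^{-3/2}/(2\sqrt\pi)$. The event that $Y$ has more than $k$ leaves has probability $u(k)\sim(\pi k)^{-1/2}$. Let $V,V'$ be independent copies of $Q/k$ conditioned on the latter event. Put $\nu(dx)=\tfrac12x^{-3/2}dx$ on $(0,1]$ and $\psi(y)=\int\omega(x,y)\,\nu(dx)$. Then (6) becomes
$$\pi(\gamma-1)=\iint\omega\,d\nu\,d\nu+2E\,\psi(V)+E\,\omega(V,V')+o(1). \tag{7}$$

The passage from sums to integrals is uniform in $V$. Indeed, $\omega\le\min(x,y)$, and $\omega$ vanishes unless $\max(x,y)>1/2$. So values of an integration variable below $\varepsilon$ contribute $O(\sqrt\varepsilon)$. Elsewhere the integrands are bounded, and Lipschitz on each side of the line $x+y=1$.

*The lower bound.* All terms of (7) are nonnegative, and
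$$\iint\omega\,d\nu\,d\nu=\int_{1/2}^1(1-y)\,y^{-3/2}\big((1-y)^{-1/2}-y^{-1/2}\big)\,dy=1+\log2-\frac\pi2 .$$

*The upper bound.* We have $\omega(y,y')\le\min(y,1-y)$. The two expectations in (7) therefore contribute at most the maximum of $2\psi(y)+\min(y,1-y)$. This function increases on $[0,1/2]$. On $[1/2,1]$, integration gives $\psi(y)=2\sqrt y+\sqrt{1-y}-2$, so the function equals
$$4\sqrt y+2\sqrt{1-y}-3-y .$$
This expression is concave. At $y=0.6$ its value is below $0.7633$ and its slope lies in $(0,0.001)$, so its maximum is below $0.764$. Hence $\gamma\le1+(0.1224+0.764)/\pi<1.283$. **q.e.d.**

## 6 Simplicity against Likelihood

A common factor would be harmless if it applied to all parses of a sentence. However, it is $\gamma$ for typical branching trees and 1 for chains, and these can compete. Consider the following source, with rule probabilities in brackets:
$$\begin{aligned}
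S&\to T\ [1/2]\ \mid\ U\ [1/2]\\
T&\to \mathtt f\,T\,T\ [0.49]\ \mid\ \mathtt a\ [0.51]\\
U&\to \mathtt f\,U\ [\theta]\ \mid\ \mathtt a\,U\ [\theta]\ \mid\ \mathtt a\ [1-2\theta].
\end{aligned}$$
Put $\lambda=\sqrt{0.49\cdot0.51}$ and assume $0<\theta<\lambda$.

**Theorem 11** *Draw a treebank of size $n$ from this source. Independently, draw a test tree conditioned on odd length $m$, where $n\to\infty$ and $m/\log n\to\infty$. With probability tending to one:*

*(a) the test tree is the most probable parse of its sentence;*

*(b) if $\theta<\lambda^\gamma$, the shortest derivation of the sentence yields the test tree;*

*(c) if $\theta>\lambda^\gamma$, the shortest derivation yields another tree, whose probability is smaller by a factor exponential in $m$.*

*Case (c) includes $\theta=0.49$.*

**Proof:** The $T$-parses of length $m$ are counted by a Catalan number, so their total probability is of order $m^{-3/2}(2\lambda)^m$. That of the $U$-parses is of order $(2\theta)^m$. The test tree is therefore a $T$-parse $x$ with probability tending to one.

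Its sentence has exactly one other parse, a $U$-parse $x'$. We have
$$I(x)=m\log(1/\lambda)+O(1),\qquad I(x')=m\log(1/\theta)+O(1).$$
This proves (a), and gives the exponential factor in (c).

Here $I$ is additive. Apply Theorem 6 with $w=I$ to the branching grammar obtained by deleting $U$. Combined with Theorem 7, which holds for every source, this determines $\ell_n(x)$. Theorem 8 with $\beta=1$ determines $\ell_n(x')$. In probability,
$$\frac{\ell_n(x)\log n}{m}\to\gamma\log\frac1\lambda,\qquad\frac{\ell_n(x')\log n}{m}\to\log\frac1\theta .$$
Comparing the limits gives (b) and (c). Finally, $\log(0.49)/\log\lambda<1.03<\gamma$ by Theorem 10. **q.e.d.**

The two derivation lengths in case (c) differ by a constant factor, so no rule for breaking ties removes the error. The error is shared by every estimator whose most probable parse always has a shortest derivation. The plain treebank grammar, by contrast, selects the correct parse with probability tending to one, because its rule probabilities converge and the margin in (a) is linear in $m$. Thus the preference for the simplest analysis does not follow from correct probabilities, and it can systematically oppose them.

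## 7 Conclusion

We showed that the length of the shortest derivation, multiplied by $\log n$, estimates negative log-probability on long sentences. The estimate is consistent for chains. For typical trees of a branching source it is too large by the universal factor $\gamma$. Dividing by $\gamma$ therefore gives a consistent estimate for all such sources, without knowledge of their elementary trees or probabilities. This correction does not repair parsing, because competing parses can carry different factors.

Formula (6) determines $\gamma$, but we have not found a closed form. It also remains to be seen how much of the preference for chains is inherited by estimators, such as Backoff DOP, that favor short derivations without insisting on them.
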